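\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}

\begin{document}

\title{The Price of Truncation in Score-Based Quickest Change Detection for Markov Transition Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
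The conditional score-based CUSUM of Chen, Banerjee and Tarokh detects a change in a Markov transition kernel by accumulating Hyv\"arinen score differences truncated to $[-M,M]$. For independent data, a large level $M$ recovers the performance of the untruncated rule. We show that this fails for Markov data, and we determine by how much. For Gaussian kernels whose common noise covariance has condition number $\kappa$, even the best level $M$ can multiply the first-order delay by $\kappa$, at equal mean time to false alarm, and it never costs more. This factor is approached by four-dimensional Doeblin chains on which the untruncated rule is almost as fast as the likelihood-ratio CUSUM. On these chains every bounded transformation of the score difference suffers the same loss. For chains that forget their initial state after $l$ steps, the worst-case factor has order $\min\{\kappa,\sqrt l\}$. This order is attained by linear autoregressions, on which the loss persists when $M$ grows with the threshold $b$, as long as $M=o(b)$. Truncating only from above removes the loss.
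\end{abstract}

\section{Introduction}

In quickest change detection, an observer must raise an alarm soon after the law of a data stream changes, and only rarely before~\cite{shiryaev}. When both laws are known, the likelihood-ratio CUSUM~\cite{page} is optimal for i.i.d.\ data~\cite{lorden,moustakides} and asymptotically optimal for a broad class of dependent data~\cite{lai}. At mean time to false alarm $\gamma$, its delay is about $(\log\gamma)/D$, where $D$ is the Kullback--Leibler rate.

Likelihoods are often unavailable in high dimension. Wu et al.~\cite{wu} therefore replaced the log-likelihood ratio by a difference $s$ of Hyv\"arinen scores~\cite{hyvarinen}. Later work on i.i.d.\ data has added matrix weights~\cite{moushegian} and integration along a diffusion~\cite{adibi}.

Chen, Banerjee and Tarokh~\cite{cbt} extended the method to Markov processes by using the conditional score $\nabla_y\log p(y|x)$. Their analysis follows~\cite{ctg} and rests on Hoeffding's inequality for Doeblin chains~\cite{glynn}, which needs bounded increments. They accordingly truncate $s$ to $[-M,M]$. Under a light-tail condition they show that a large $M$ preserves the signs of the drifts. For the truncated rule with threshold $b$, they prove an upper bound on the delay that is linear in $b$. They also prove a lower bound on the mean time to false alarm that is exponential in $b$, with an exponent of order $M^{-2}$ for large $M$. In their experiment, truncation makes false alarms rarer and lengthens the delay slightly.

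We ask how far these guarantees can be improved. In particular, could a sharper analysis show that a well-chosen $M$ loses almost nothing against the untruncated rule? For i.i.d.\ data it could. There, false alarms are controlled by any $\theta$ with $\E_\infty e^{\theta s}<1$, and truncation raises this expectation by at most $e^{-\theta M}$.

For Markov data the answer is no. Along some unlikely pre-change paths, every run of positive increments is followed by one large negative increment, which resets the untruncated statistic. Truncation reduces that increment to $-M$, and the statistic climbs to the threshold. Such paths can exist at all scales at once, so that no level $M$ avoids them.

We call the ratio between the first-order delays of the best truncated rule and of the untruncated rule the \emph{price of truncation}. We study it for Gaussian kernels with arbitrary mean maps and a common noise covariance of condition number at most $\kappa$. Our contributions are the following.
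\begin{itemize}
\item A false alarm bound for the truncated rule that involves neither $M$ nor the Doeblin constants. It shows that the price is at most $\kappa$ (Theorem~\ref{thm:kappa}). If the chain forgets its initial state after $l$ steps, the price is also at most $1+2\sqrt l$ (Theorem~\ref{thm:memory}).
\item Linear autoregressions whose price has order $\min\{\kappa,\sqrt l\}$, although the untruncated rule is almost optimal for them. The loss occurs whenever $b/M$ is large (Theorem~\ref{thm:linear}).
\item Smooth kernels on $\R^4$ whose price is arbitrarily close to $\kappa$, and for which \emph{no} bounded function of $s$ does better than truncation (Theorem~\ref{thm:bounded}). They satisfy Doeblin's condition in two steps with any prescribed constant $\lambda<1$.
\item The observation that truncation from above keeps the false alarm bound of~\cite{cbt} and has no first-order cost as $M\to\infty$ (Proposition~\ref{prop:onesided}).
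\end{itemize}
Both families of examples meet the Doeblin, light-tail and drift conditions of~\cite{cbt}, and the scores are exact. Since $\kappa$ is arbitrary, those conditions imply no finite bound on the price.

Clipped likelihood ratios are classical in robust testing and detection~\cite{huber,uvm}. It is also known that the large deviations of Markov chains can behave irregularly under Doeblin's condition~\cite{bjv,brycdembo} and for unbounded functionals~\cite{meyn}. Our four-dimensional example borrows from that literature the idea of placing atypical behavior in regions that are rarely entered. We know of no earlier lower bound on the cost of truncating a score-based CUSUM.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:tools} collects the tools for false alarms and delay. Section~\ref{sec:upper} bounds the price from above. Sections~\ref{sec:linear} and~\ref{sec:bounded} construct the two examples. Section~\ref{sec:summary} states the worst-case price and the remedy, and Section~\ref{sec:conclusion} concludes.

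\section{Change Point Model Formulation}
\label{sec:model}

Let $\{X_n\}_{n\ge0}$ be a Markov process on $\R^d$. Its kernel changes at an unknown time from $P$, with density $p(y|x)$, to $Q$, with density $q(y|x)$.

\begin{assumption}[Doeblin's Condition]
\label{as:doeblin}
For an integer $l\ge1$, a constant $\lambda\in(0,1]$ and probability measures $\phi_p,\phi_q$,
\[
P^l(x,\cdot)\ge\lambda\phi_p,\qquad Q^l(x,\cdot)\ge\lambda\phi_q\qquad\text{for all }x .
\]
\end{assumption}

The kernels then have unique stationary laws $\pi_p$ and $\pi_q$, and
\begin{equation}
\sup_{x,A}|P^n(x,A)-\pi_p(A)|\le(1-\lambda)^{\lfloor n/l\rfloor},
\label{eq:mix}
\end{equation}
with the same bound for $Q$. The strong law of large numbers holds from every initial law for integrable functions of $(X_{n-1},X_n)$. See~\cite[Chs.~16--17]{mt} for these facts. When $\lambda=1$, the state $X_{n+l}$ is independent of the past up to time $n$. We write $\PP_\infty$ and $\PP_1$ for the laws of the stationary chains with kernels $P$ and $Q$.

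\subsection{Hyv\"arinen Score Difference for Gaussian Kernels}

Following~\cite{cbt}, define
\[
S_H(y,x;p)\triangleq\tfrac12\|\nabla_y\log p(y|x)\|^2+\Delta_y\log p(y|x),
\qquad
s_n\triangleq S_H(X_n,X_{n-1};p)-S_H(X_n,X_{n-1};q).
\]
We consider the kernels
\[
p(\cdot|x)=\cN(\mu_p(x),\Sigma),\qquad q(\cdot|x)=\cN(\mu_q(x),\Sigma),\qquad \kappa^{-1}\Id\preceq\Sigma\preceq\Id,
\]
with measurable mean maps. Rescaling the data only multiplies $s_n$ by a constant, so the last condition amounts to a bound $\kappa$ on the condition number of $\Sigma$. Put $u(x)\triangleq\Sigma^{-1/2}(\mu_q(x)-\mu_p(x))$. The Kullback--Leibler rate is
\[
D\triangleq\E_1\log\frac{q(X_1|X_0)}{p(X_1|X_0)}=\tfrac12\E_1\|u(X_0)\|^2 .
\]
Let $\cG(\kappa,l,\lambda)$ be the set of all such pairs $(p,q)$, in any dimension, that satisfy Assumption~\ref{as:doeblin} and $0<D<\infty$. Both stationary laws have positive densities, so $u\ne0$ with positive probability under each.

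The Laplacian terms in $s_n$ cancel. With $u=u(X_{n-1})$ and $z=\Sigma^{-1/2}(X_n-\mu_p(X_{n-1}))$, what remains is
\begin{equation}
s_n=u^\top\Sigma^{-1}z-\tfrac12u^\top\Sigma^{-1}u .
\label{eq:s}
\end{equation}
Define $a(x)\triangleq\frac12u^\top\Sigma^{-1}u$ and $v(x)\triangleq u^\top\Sigma^{-2}u$. Given $X_{n-1}=x$, the law of $s_n$ is $\cN(-a,v)$ under $P$ and $\cN(a,v)$ under $Q$. Moreover,
\begin{equation}
\|u\|^2\le2a\le\kappa\|u\|^2,\qquad v\le2\kappa a .
\label{eq:av}
\end{equation}
We will use the conditional cumulant function
\[
\psi_\theta(x)\triangleq\log\E_\infty[e^{\theta s_1}\mid X_0=x]=\tfrac12\theta^2v(x)-\theta a(x).
\]

\subsection{Stopping Rules and the Price of Truncation}

For a measurable $\varphi:\R\to\R$ and a threshold $b>0$, let
\[
S_n^\varphi\triangleq\sum_{i=1}^n\varphi(s_i),\qquad
T_\varphi(b)\triangleq\inf\Big\{n\ge1:\max_{1\le k\le n}\sum_{i=k}^n\varphi(s_i)\ge b\Big\}.
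\]
The untruncated rule has $\varphi=\id$. The rule analyzed in~\cite{cbt} has $\varphi=\varphi_M$, where $\varphi_M(t)\triangleq\max\{-M,\min\{t,M\}\}$. Define the \emph{false alarm exponent}, the \emph{post-change drift} and the \emph{detection rate} by
\[
\theta(\varphi)\triangleq\liminf_{b\to\infty}\frac{\log\E_\infty[T_\varphi(b)]}{b},\qquad
I(\varphi)\triangleq\E_1[\varphi(s_1)],\qquad
R(\varphi)\triangleq\theta(\varphi)I(\varphi).
\]
We set $R(\varphi)=0$ if $I(\varphi)\le0$. By~\eqref{eq:av}, $D\le I(\id)\le\kappa D$.

Lemma~\ref{lem:delay} below shows that, when $I(\varphi)>0$, the rate $R(\varphi)$ is the lower limit of $\log\E_\infty[T_\varphi(b)]/\E_1[T_\varphi(b)]$. It thus plays the role that $D$ plays for the likelihood-ratio CUSUM. The \emph{price of truncation} is
\[
\Pi(p,q)\triangleq\frac{R(\id)}{\sup_{0<M<\infty}R(\varphi_M)} .
\]
The level $M$ may be tuned with full knowledge of $p$ and $q$.

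\section{Analysis of False Alarms and Detection Delay}
\label{sec:tools}

The three lemmas in this section adapt standard arguments. We prove them in the form that we need.

\subsection{Bounds on the False Alarm Exponent}

The first two lemmas use only Doeblin's condition for $P$, and not the Gaussian form of the kernels.

\begin{lemma}[Moment Bound]
\label{lem:moment}
If $\theta>0$ and $C\triangleq\sum_{n\ge1}\E_\infty e^{\theta S_n^\varphi}<\infty$, then $\theta(\varphi)\ge\theta$.
\end{lemma}

\begin{proof}
Stationarity, Markov's inequality and a union bound over windows give $\PP_\infty(T_\varphi(b)\le n)\le nCe^{-\theta b}$. For $n=\lfloor e^{\theta b}/(2C)\rfloor$ we get $\E_\infty[T_\varphi(b)]\ge n/2$.
\end{proof}

The converse is a change of measure, as in~\cite{lai}.

\begin{lemma}[Change of Measure]
\label{lem:tilt}
Let $\tP$ be a law on paths whose restriction to $\sigma(X_0,\dots,X_n)$ has a density $\Lambda_n$ with respect to $\PP_\infty$, for each $n$. Suppose that, $\tP$-almost surely,
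\[
\limsup_n n^{-1}\log\Lambda_n\le c\qquad\text{and}\qquad\liminf_n n^{-1}S_n^\varphi\ge\iota>0 .
\]
Then $\theta(\varphi)\le c/\iota$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,\iota)$ and let $n=\lceil b/(\iota-\epsilon)\rceil$. For large $b$, the event $\{S_n^\varphi\ge b,\ \Lambda_n\le e^{n(c+\epsilon)}\}$ has $\tP$-probability at least $1/2$. Hence
\[
\alpha_b\triangleq\PP_\infty(S_n^\varphi\ge b)\ge\tfrac12e^{-n(c+\epsilon)} .
\]
By~\eqref{eq:mix}, for large $b$ the law $P^{n^2}(x,\cdot)$ is within $\alpha_b/2$ of $\pi_p$ for every $x$. Divide time into blocks of length $n^2+n$. Given the past before a block, its last $n$ increments sum to at least $b$ with probability at least $\alpha_b/2$. Therefore $\E_\infty[T_\varphi(b)]\le2(n^2+n)/\alpha_b$. Let $b\to\infty$ and then $\epsilon\to0$.
\end{proof}

Take for $\tP$ the chain with kernel $Q$ started from $\pi_p$. Then $c=D$ and $\iota=I(\varphi)$, which gives
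\begin{equation}
R(\varphi)\le D
\label{eq:RD}
\end{equation}
whenever $\varphi(s_1)$ is integrable under $\PP_1$.

\subsection{First-Order Detection Delay}

By~\eqref{eq:av}, $\E_1[e^{-s_1/\kappa}\mid X_0]\le1$. The negative part of the increment therefore satisfies
\begin{equation}
\E_1[s_1^-\mid X_0]\le\kappa .
\label{eq:neg}
\end{equation}

\begin{lemma}[Detection Delay]
\label{lem:delay}
Let $(p,q)\in\cG(\kappa,l,\lambda)$. Let $\varphi$ be bounded, or the identity, or $t\mapsto\min\{t,M\}$. If $I(\varphi)>0$, then $\E_1[T_\varphi(b)]/b\to1/I(\varphi)$ as $b\to\infty$.
\end{lemma}

\begin{proof}
The strong law gives $T_\varphi(b)/b\to1/I(\varphi)$ almost surely, and Fatou's lemma gives the lower bound.

For the upper bound, let $f_i=\min\{\varphi(s_i),A\}$, with $A$ so large that $I_A\triangleq\E_1f_1>0$. The function $h(x)=\E_1[f_1\mid X_0=x]$ is bounded, by~\eqref{eq:neg}. Hence $g=\sum_{j\ge0}(Q^jh-I_A)$ is bounded, by~\eqref{eq:mix}, and $\sum_{i\le n}(f_i-I_A)+g(X_n)$ is a martingale. Let $\tau\ge T_\varphi(b)$ be the first time that $\sum_{i\le n}f_i\ge b$. Optional stopping at $\tau\wedge n$ gives
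\[
I_A\,\E_1[\tau]\le b+A+2\sup|g| .
\]
Let $b\to\infty$ and then $A\to\infty$.
\end{proof}

\begin{remark}
The last display holds from every initial state. The upper bound therefore applies to the delay after a change at any time.
\end{remark}

\section{Upper Bounds on the Price of Truncation}
\label{sec:upper}

\subsection{A False Alarm Bound Free of the Truncation Level}

\begin{theorem}[Condition Number Bound]
\label{thm:kappa}
Let $(p,q)\in\cG(\kappa,l,\lambda)$. For every $M>0$ we have $\E_\infty[\varphi_M(s_1)]<0<I(\varphi_M)$. For $\varphi=\varphi_M$ or $\varphi=\id$,
\[
\E_\infty[T_\varphi(b)]\ge e^{b/\kappa}\qquad\text{for all }b>0 .
\]
Consequently $\liminf_{M\to\infty}R(\varphi_M)\ge D/\kappa$ and $\Pi(p,q)\le\kappa$.
\end{theorem}

\begin{proof}
If $u(x)=0$, then $s_1=0$ given $X_0=x$. Otherwise let $f$ be the density of $\cN(-a,v)$. By~\eqref{eq:av},
\[
f(-t)/f(t)=e^{2at/v}\ge e^{t/\kappa}>1\qquad\text{for }t>0 .
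\]
The function $\varphi_M$ is odd, and the conditional law of $s_1$ under $Q$ is the reflection of that under $P$. This proves the signs of the drifts. Since $0\le\varphi(t)\le t$ for $t>0$, we also get
\[
\E_\infty[e^{\varphi(s_1)/\kappa}\mid X_0=x]-1=\int_0^\infty\big(1-e^{-\varphi(t)/\kappa}\big)\big(e^{\varphi(t)/\kappa}f(t)-f(-t)\big)\,dt\le0 .
\]
Now use the Shiryaev--Roberts statistic $U_0=0$, $U_n=(1+U_{n-1})e^{\varphi(s_n)/\kappa}$, as in~\cite{pollak}. The process $U_n-n$ is a supermartingale, and $U_n\ge e^{b/\kappa}$ at $n=T_\varphi(b)$. Optional stopping and Fatou's lemma give the false alarm bound. Finally, $I(\varphi_M)\to I(\id)\ge D$ as $M\to\infty$, while $R(\id)\le D$ by~\eqref{eq:RD}.
\end{proof}

\subsection{Chains with Finite Memory}

When $\lambda=1$, groups of increments that are separated by at least $l$ omitted indices are independent. Trying disjoint windows of length $n$, with gaps of length $l$, gives
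\begin{equation}
\E_\infty[T_\varphi(b)]\le\frac{n+l}{\PP_\infty(S_n^\varphi\ge b)} .
\label{eq:blocks}
\end{equation}

\begin{theorem}[Finite Memory Bound]
\label{thm:memory}
If $(p,q)\in\cG(\kappa,l,1)$, then
\[
\liminf_{M\to\infty}\theta(\varphi_M)\ge\frac{\theta(\id)}{1+2\sqrt l},
\qquad\text{and hence}\qquad\Pi(p,q)\le1+2\sqrt l .
\]
\end{theorem}

\begin{proof}
Write $\E=\E_\infty$ and $S_n=S_n^{\id}$, and fix $0<t<t_1<t_2<\theta(\id)$. The constants $C,C_1\ge1$ below do not depend on $n$, $b$, $M$ or the index sets.

\emph{Step 1: sums over intervals.} By~\eqref{eq:blocks} and the definition of $\theta(\id)$, we have $\PP_\infty(S_n\ge b)\le Cne^{-t_2b}$ for all $b>0$. Integration gives $\E e^{t_1S_n}\le Cn$.

Choose $t_0\in(0,t)$ with $(l+1)t_0<1/\kappa$. Then $\E e^{(l+1)t_0s_1}<1$ by~\eqref{eq:av}. As in~\cite{hoeffding}, split the indices into residue classes modulo $l+1$. The increments within a class are independent, so H\"older's inequality gives
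\[
\E e^{t_0S_n}\le\big(\E e^{(l+1)t_0s_1}\big)^{n/(l+1)} .
\]
The map $\theta\mapsto\log\E e^{\theta S_n}$ is convex. Interpolating between $t_0$ and $t_1$, we find $r<1$ with
\begin{equation}
\E e^{tS_n}\le Cr^n\qquad\text{for all }n .
\label{eq:interval}
\end{equation}

\emph{Step 2: sums over arbitrary sets.} Let $\beta=t/(2\sqrt l)$. Since $a\ge0$, we have $\psi_\theta\le(\theta/t)^2\psi_t$ for $0<\theta\le t$. In particular $l\psi_{2\beta}\le\psi_t$. For a finite index set $J$, the variable $\exp\sum_{i\in J}(2\beta s_i-\psi_{2\beta}(X_{i-1}))$ has mean one. Therefore
\begin{equation}
\E\exp\Big(\beta\sum_{i\in J}s_i\Big)
\le\Big(\E\exp\sum_{i\in J}\psi_{2\beta}(X_{i-1})\Big)^{1/2}
\le\big(\E e^{\psi_t(X_0)}\big)^{|J|/(2l)}\le C^{|J|}.
\label{eq:anyset}
\end{equation}
The first inequality is Cauchy--Schwarz. The second is H\"older's inequality over residue classes modulo $l$, within which the states are independent. The third holds because $\E e^{\psi_t(X_0)}=\E e^{ts_1}<\infty$.

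\emph{Step 3: expansion in the clipped indices.} Let $\theta=t/(1+2\sqrt l)$, so that $1/\theta=1/t+1/\beta$. Since $e^{\theta\varphi_M(s)}\le e^{\theta s}+e^{-\theta M}$,
\begin{equation}
\E e^{\theta S_n^{\varphi_M}}\le\sum_{F\subseteq\{1,\dots,n\}}e^{-\theta M|F|}\;\E\exp\Big(\theta\sum_{i\le n,\ i\notin F}s_i\Big).
\label{eq:expand}
\end{equation}
Given $F$, let $J$ consist of the indices $i\le n$ outside $F$ that come at most $l$ steps after an element of $F$. Then $|J|\le l|F|$. The indices outside $F\cup J$ form at most $|F|+1$ intervals, of total length at least $n-(l+1)|F|$. The sums over these intervals are independent.

Separate the intervals from $J$ by H\"older's inequality with exponents $t/\theta$ and $\beta/\theta$. By~\eqref{eq:interval} and~\eqref{eq:anyset}, the expectation on the right of~\eqref{eq:expand} is at most
\[
\big(C^{|F|+1}r^{\,n-(l+1)|F|}\big)^{\theta/t}\,C^{\,l|F|\theta/\beta}\le C_1^{|F|+1}r_1^n,\qquad r_1\triangleq r^{\theta/t}<1 .
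\]
Hence $\E e^{\theta S_n^{\varphi_M}}\le C_1r_1^n(1+C_1e^{-\theta M})^n$, which is summable for all large $M$. Lemma~\ref{lem:moment} gives $\theta(\varphi_M)\ge\theta$ for these $M$. Let $t\uparrow\theta(\id)$. The bound on the price follows from $I(\varphi_M)\to I(\id)$.
\end{proof}

\section{A Lower Bound for Linear Autoregressions}
\label{sec:linear}

We now show that the preceding bounds have the right order, already for linear mean maps. The score difference is then a quadratic form. A path that defeats one truncation level can therefore be rescaled to defeat the others.

\begin{theorem}[Delay Lower Bound at Every Truncation Level]
\label{thm:linear}
Let $\kappa\ge1$ and $\epsilon\in(0,1/4)$, and let $L\ge3$ and $K\ge1$ be integers. There is a pair $(p,q)\in\cG(\kappa,LK+1,1)$ with linear mean maps, in dimension $2LK+K$, that has the following properties.
\begin{enumerate}
\item The untruncated rule satisfies $\theta(\id)\ge1-\epsilon$, and hence $R(\id)\ge(1-\epsilon)D$.
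\item There is $n_0$ such that, for all $M>0$ and all $b\ge n_0M$,
\[
\frac{\log\E_\infty[T_{\varphi_M}(b)]}{\E_1[T_{\varphi_M}(b)]}\le(\rho+\epsilon)D,
\qquad\rho\triangleq\frac{L}{L-2}\Big(\frac1\kappa+\frac1{\sqrt K}\Big).
\]
In particular, $R(\varphi_M)\le(\rho+\epsilon)D$ for every $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the theorem with $\rho+\epsilon$ replaced by a quantity that tends to $\rho$ as $\epsilon\to0$. Let $m=LK$ and $\alpha=1/(\kappa\sqrt L)$. The construction has one more parameter $N\ge3$, which is taken large in terms of $\kappa,L,K,\epsilon$. Implied constants depend only on these four quantities.

\emph{Step 1: the kernels.} The state is $X_n=(\xi_n,Y_n,Y_n')\in\R^m\times\R^m\times\R^K$. Let $\zeta_n,Z_n,Z_n'$ be independent standard Gaussian vectors of these dimensions. Under both kernels,
\[
\xi_n^{(1)}=\zeta_n^{(1)},\qquad\xi_n^{(j)}=N\xi_{n-1}^{(j-1)}+\zeta_n^{(j)}\quad(2\le j\le m).
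\]
Let $w\in\R^m$ have coordinates $w_j=N^{1-j}\xi^{(j)}$, and let $w'=(w_L,w_{2L},\dots,w_m)\in\R^K$. For large $N$, the vector $w$ is nearly a shift register that stores the last $m$ values of $\zeta^{(1)}$. With $w$ and $w'$ evaluated at $X_{n-1}$, set
\begin{align*}
&\text{under }P: & Y_n&=\kappa^{-1/2}Z_n, & Y_n'&=Z_n',\\
&\text{under }Q: & Y_n&=\kappa^{-1/2}(Z_n+\alpha w), & Y_n'&=Z_n'+Nw' .
\end{align*}
The mean maps are linear and $\Sigma=\mathrm{diag}(\Id,\kappa^{-1}\Id,\Id)$. Under either kernel $X_{m+1}$ does not depend on $X_0$, so Assumption~\ref{as:doeblin} holds with $(l,\lambda)=(m+1,1)$. Here $u=(0,\alpha w,Nw')$. By~\eqref{eq:s}, under $P$,
\begin{equation}
s_n=\kappa\big(\alpha\,w^\top Z_n-\tfrac12\alpha^2\|w\|^2\big)+Nw'^\top Z_n'-\tfrac12N^2\|w'\|^2 .
\label{eq:slin}
\end{equation}

Extend the stationary chain to all integer times. The value that enters the register at time $k$ is recorded by the vector $W_k\in\R^m$ with coordinates
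\[
W_{k,j}\triangleq w_j(X_{k+j-1})=\sum_{i=1}^jN^{1-i}\zeta^{(i)}_{k+i-1}.
\]
The vectors $W_k$ are i.i.d.\ and Gaussian. Their covariance $\Gamma$ tends to the all-ones matrix as $N\to\infty$. In~\eqref{eq:slin} we have $w_j=W_{n-j,j}$. Since $\E W_{k,j}^2=1+O(N^{-2})$, we get from~\eqref{eq:neg}
\begin{equation}
D=\tfrac12KN^2+O(1),\qquad \bar I\triangleq\E_1[s_1^+]\le I(\id)+\kappa=D+O(1).
\label{eq:Ibar}
\end{equation}

\emph{Step 2: the untruncated rule.} Let $\theta=1-\epsilon$, and take $N$ with $\theta\epsilon N^2\ge2$. Then
\[
2\psi_\theta=\theta\kappa(\theta\kappa-1)\alpha^2\|w\|^2-\theta\epsilon N^2\|w'\|^2\le L^{-1}\|w\|^2-2\|w'\|^2 .
\]
Given all the vectors $\zeta_k$, the increments are independent. Grouping the resulting terms according to $k$ gives
\begin{equation}
\E_\infty e^{\theta S_n^{\id}}\le\prod_{k=1-m}^{n-1}\Phi(J_k),
\qquad
\Phi(J)\triangleq\E\exp\Big(\frac1{2L}\sum_{j\in J}W_{0,j}^2-\sum_{j\in J,\ L\mid j}W_{0,j}^2\Big),
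\label{eq:product}
\end{equation}
where $J_k=\{1\le j\le m:1\le k+j\le n\}$ is an interval.

If an interval $J$ contains $h$ multiples of $L$, then $|J|\le L(h+1)-1$. Hence
\[
1-|J|/L+2h\ge h+1/L>0 .
\]
For a symmetric matrix $A$, we have $\E\exp(\frac12W_0^\top AW_0)=\det(\Id-\Gamma^{1/2}A\Gamma^{1/2})^{-1/2}$ whenever the matrix in the determinant is positive definite. By continuity in $\Gamma$,
\[
\Phi(J)\to(1-|J|/L+2h)^{-1/2}\qquad\text{as }N\to\infty .
\]
For $J=\{1,\dots,m\}$ the limit is $(1+K)^{-1/2}<1$. Thus, for large $N$, every factor in~\eqref{eq:product} takes one of finitely many finite values, and all but at most $2m$ factors equal the same number below one. Lemma~\ref{lem:moment} gives $\theta(\id)\ge1-\epsilon$. Since $I(\id)\ge D$, the first property follows.

\emph{Step 3: a path that defeats the level $M$.} Put $H=M+N$. Choose $c_1,c_2>0$ to minimize
\[
c\triangleq\frac{\kappa^2c_1^2}{2K}+\frac{c_2^2}{2}\qquad\text{subject to}\qquad\kappa\big(c_1c_2-\tfrac12c_1^2\big)=1+\epsilon .
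\]
Eliminating $c_2$ and minimizing over $c_1$ gives
\begin{equation}
c=(1+\epsilon)\Big(\frac1{2\kappa}+\sqrt{\frac1K+\frac1{4\kappa^2}}\Big)\le(1+\epsilon)\Big(\frac1\kappa+\frac1{\sqrt K}\Big).
\label{eq:c}
\end{equation}
Under $\PP_\infty$, the path $X_0,\dots,X_n$ is a function of the noise at times $1-m,\dots,n$. Define a law $\tP$ on this noise by keeping all variables independent and making two changes.
\begin{itemize}
\item For $1-m\le k\le n-1$, the Gaussian variable $\zeta_k^{(1)}$ has variance $N^{-2}$. Its mean is $c_1\sqrt H/\alpha$ if $m\mid k$, and zero otherwise.
\item For $1\le i\le n$, the vector $Z_i$ has mean $c_2\sqrt H\,e_{j(i)}$. Here $e_j$ is the $j$th basis vector, and $j(i)\in\{1,\dots,m\}$ is congruent to $i$ modulo $m$.
\end{itemize}
Since $\alpha^2m=K/\kappa^2$, the divergence between the two laws of the noise satisfies
\begin{equation}
\KL(\tP\|\PP_\infty)\le(n+m)(cH+\log N).
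\label{eq:cost}
\end{equation}

Under $\tP$ the register always holds exactly one large value. At step $i$,
\[
w=(c_1\sqrt H/\alpha)\,e_{j(i)}+G/N,
\]
where $G$ is a centered Gaussian vector whose coordinates have variance at most $3$. If $L\nmid i$, then the large value is not a coordinate of $w'$, so $Nw'$ is a subvector of $G$. In that case~\eqref{eq:slin} reads
\[
s_i=(1+\epsilon)H+\mathcal E_i,\qquad\widetilde\E[\mathcal E_i^2]=O(H).
\]
By Chebyshev's inequality, $\tP(s_i<M)=O(1/H)=O(1/N)$, uniformly in $M$. If $L\mid i$, we use only $\varphi_M(s_i)\ge-M$.

Put $\iota=1-2/L-\epsilon>0$. For large $N$ we conclude that $\widetilde\E[S_n^{\varphi_M}]\ge(\iota+\epsilon/2)Mn$. Increments at distance at least $m$ are independent under $\tP$, so the variance of $S_n^{\varphi_M}$ is at most $2mnM^2$. Hence, for every $M$,
\begin{equation}
\tP\big(S_n^{\varphi_M}\ge\iota Mn\big)\ge1-\frac{8m}{\epsilon^2n}.
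\label{eq:success}
\end{equation}

\emph{Step 4: the trade-off.} From now on $N$ is fixed, and $o(1)$ refers to $b/M\to\infty$, uniformly in $M$. For every event $A$, the data-processing inequality gives
\[
\tP(A)\log\frac1{\PP_\infty(A)}\le\KL(\tP\|\PP_\infty)+\log2 .
\]
Take $n=\lceil b/(\iota M)\rceil$, and combine this with~\eqref{eq:cost}, \eqref{eq:success} and~\eqref{eq:blocks}. We obtain
\begin{equation}
\log\E_\infty[T_{\varphi_M}(b)]\le(1+o(1))\,\frac{b}{\iota M}\,(cM+cN+\log N).
\label{eq:arl}
\end{equation}

For the delay, $T_{\varphi_M}(b)\ge b/M$ always holds. Also, $T_{\varphi_M}(b)$ is at least the first time that $\sum_{i\le n}s_i^+\ge b$. That time does not depend on $M$. By the strong law and Fatou's lemma, its $\PP_1$-mean is at least $(1-o(1))b/\bar I$ as $b\to\infty$. We use the first bound when $M\le\bar I$. We use the second when $M>\bar I$, in which case $b/M\to\infty$ forces $b\to\infty$. Thus
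\begin{equation}
\E_1[T_{\varphi_M}(b)]\ge(1-o(1))\,\frac{b}{\min\{M,\bar I\}} .
\label{eq:add}
\end{equation}
The quotient of~\eqref{eq:arl} and~\eqref{eq:add} is at most $(1+o(1))(c\bar I+cN+\log N)/\iota$. By~\eqref{eq:Ibar}, this is eventually below $(1+\epsilon)(c/\iota)D$, provided $N$ was chosen large enough. With~\eqref{eq:c}, this proves the second property. The bound on $R(\varphi_M)$ then follows from Lemma~\ref{lem:delay}.
\end{proof}

\begin{remark}
Under both stationary laws $s_1$ is a quadratic form in Gaussian variables, so the light-tail condition of~\cite[Sec.~V-B]{cbt} holds. The restriction $b\ge n_0M$ is optimal up to the constant $n_0$. Indeed, if $M\ge b$, any clipped increment either stops both rules or resets both, and $T_{\varphi_M}(b)=T_{\id}(b)$.
\end{remark}

\section{A Lower Bound for All Bounded Increments}
\label{sec:bounded}

Theorem~\ref{thm:memory} suggests that a short memory limits the price. One might also hope to do better with an asymmetric truncation, or with some other bounded function to which Hoeffding's inequality applies. Both hopes fail as soon as $\lambda<1$.

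\begin{theorem}[Lower Bound for Every Bounded Transformation]
\label{thm:bounded}
Let $\kappa\ge1$, $D_0>0$ and $\lambda,\epsilon\in(0,1)$. There is a pair $(p,q)\in\cG(\kappa,2,\lambda)$ on $\R^4$ with $C^\infty$ mean maps, with $|D-D_0|\le\epsilon D_0$, and with $\E_\infty e^{|s_1|}+\E_1e^{|s_1|}<\infty$, that has the following properties.
\begin{enumerate}
\item The untruncated rule satisfies $\theta(\id)\ge1-\epsilon$, and hence $R(\id)\ge(1-\epsilon)D$.
\item Every bounded measurable $\varphi:\R\to\R$ satisfies $R(\varphi)\le(1+\epsilon)D/\kappa$.
\end{enumerate}
\end{theorem}

The chain contains one rarely entered loop of each length $L\ge2$. On $L-1$ steps of the loop, the pre-change process can cheaply imitate the post-change increments. The remaining step has a large negative increment. A bounded $\varphi$ cannot register this step strongly enough once $L$ is large.

\begin{proof}
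It suffices to prove the theorem with each occurrence of $\epsilon$ replaced by a quantity that tends to zero with $\epsilon$.

\emph{Step 1: constants.} Put
\[
\theta=1-\epsilon,\qquad r=\sqrt{1-\lambda},\qquad\tau=\sqrt{\epsilon D_0/\kappa}.
\]
Let $\sigma>\tau$ be large in terms of $\kappa,D_0,\lambda,\epsilon$. Put $\eta=2D_0/\sigma^2$, which we may assume is at most $(1-\lambda)/4$, and put $G=e^{\kappa\sigma^2/2}$. For each $L\ge2$, choose $N_L>0$ with
\begin{equation}
\exp(-\theta\epsilon N_L^2/2)\le(4G)^{-L}.
\label{eq:NL}
\end{equation}
Let $\omega:\R\to[0,1]$ be smooth and nonincreasing, such that the standard Gaussian measures of $\{\omega>0\}$ and $\{\omega=1\}$ are $\eta$ and $(1-\epsilon)\eta$. Then $\omega$ vanishes on $[0,\infty)$. Let $\chi:\R^2\to[0,1]$ be smooth, equal to one on $\{\|\xi\|\le r/2\}$, and equal to zero on $\{\|\xi\|\ge r\}$.

\emph{Step 2: the kernels.} A \emph{site} is a pair $(L,i)$ with $L\ge2$ and $1\le i\le L$. Its successor is $(L,i+1)$ if $i<L$, and $(L,1)$ if $i=L$. Enumerate the sites as $j=1,2,\dots$, and write $j^+$ for the successor of $j$. Let $\delta_j>0$ be numbers with $\sum_j\delta_j\le\eta$. They are chosen last, and we will only ever require them to be small.

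Place site $j$ at $t_j=\varrho_j(\cos2^{-j},\sin2^{-j})\in\R^2$. The distance from $t_j$ to the ray from the origin through any other site is at least $d_j\triangleq\varrho_j\sin2^{-j-1}$. Choose $\varrho_j$ so large that $d_j\ge j+2$ and $\PP(\|\zeta\|\ge d_j-r)\le\delta_j$, where $\zeta\sim\cN(0,\Id)$. The closed balls $B_j$ with centers $t_j$ and radius $r$ are then disjoint and locally finite. They lie in the half-plane $\{\xi^{(1)}>0\}$. \emph{Loop $L$} is the union of $B_{(L,1)},\dots,B_{(L,L)}$.

Put $\chi_j(\xi)=\chi(\xi-t_j)$ and $\widetilde\chi_j(\xi)=\chi(2(\xi-t_j))$. Note that $\chi_j=1$ wherever $\widetilde\chi_j>0$. Define smooth functions on $\R^2$ by
\[
f=\sum_j\widetilde\chi_j\,t_{j^+},\qquad
u_1=\frac{\sigma}{\sqrt\kappa}\sum_{L}\sum_{i<L}\chi_{(L,i)},\qquad
u_2=\tau+(\sigma-\tau)\,\omega(\xi^{(1)})+\sum_LN_L\,\chi_{(L,L)} .
\]
The state is $X_n=(\xi_n,Y_n,Y_n')\in\R^2\times\R\times\R$, driven by independent standard Gaussian noise $\zeta_n,Z_n,Z_n'$. Under both kernels, $\xi_n=f(\xi_{n-1})+\zeta_n$. With $u_1$ and $u_2$ evaluated at $\xi_{n-1}$, set
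\begin{align*}
&\text{under }P: & Y_n&=\kappa^{-1/2}Z_n, & Y_n'&=Z_n',\\
&\text{under }Q: & Y_n&=\kappa^{-1/2}(Z_n+u_1), & Y_n'&=Z_n'+u_2 .
\end{align*}
Thus $\Sigma=\mathrm{diag}(1,1,\kappa^{-1},1)$ and
\[
a=\tfrac12(\kappa u_1^2+u_2^2),\qquad v=\kappa^2u_1^2+u_2^2\ge\tau^2,\qquad
\psi_\theta\le\tfrac12\kappa^2u_1^2-\tfrac12\theta\epsilon u_2^2 .
\]
Given $X_{n-1}$, the variables $s_n$ and $\xi_n$ are independent.

\emph{Step 3: mixing and tails.} The point $f(\xi)$ is either the origin, or lies on the ray through $t_{k^+}$ for the unique $k$ with $\widetilde\chi_k(\xi)>0$. Hence
\begin{equation}
\PP(\xi_1\in B_j\mid\xi_0=\xi)\le\delta_j\qquad\text{unless }j=k^+\text{ with }\widetilde\chi_k(\xi)>0 .
\label{eq:stray}
\end{equation}
In the exceptional case the probability is at most $r^2/2$, because the Gaussian density is at most $1/(2\pi)$. The first coordinate of $f$ is nonnegative, so from any state the chain enters $\{\omega(\xi^{(1)})>0\}$ with probability at most $\eta$.

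Let $\mathcal C$ be the set of points outside the loops with $\omega(\xi^{(1)})=0$. From any state, the chain enters $\mathcal C$ with probability at least $1-r^2/2-2\eta\ge\lambda$. The functions $f,u_1,u_2$ are constant on $\mathcal C$. Assumption~\ref{as:doeblin} therefore holds with $l=2$ and the given $\lambda$.

The process $\xi_n$ has the same stationary law $\pi$ under both kernels. By~\eqref{eq:stray} and stationarity, $\pi(\text{loop }L)\le\frac12\pi(\text{loop }L)+\sum_i\delta_{(L,i)}$. Hence
\begin{equation}
\pi(\text{loop }L)\le2\sum_{i=1}^L\delta_{(L,i)} .
\label{eq:loop}
\end{equation}
On loop $L$ the functions $u_1$ and $u_2$ are bounded by constants that do not depend on the $\delta_j$. By~\eqref{eq:loop}, for any function with this property, the contribution of the loops to its $\pi$-integral is as small as we wish once the $\delta_j$ are small enough. We use this observation finitely many times. It first shows that $\int e^{a+v/2}d\pi<\infty$, which gives the exponential moments, and that
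\begin{equation}
(1-\epsilon)^2D_0\le D\le(1+\epsilon)D_0 .
\label{eq:D}
\end{equation}
For the lower bound in~\eqref{eq:D}, we use $\pi(\omega=1)\ge(1-\pi(\text{loops}))(1-\epsilon)\eta$. For the upper bound, the points outside the loops contribute at most $(\tau^2+\eta\sigma^2)/2\le(1+\epsilon/2)D_0$.

\emph{Step 4: the untruncated rule.} Let $V$ equal $V_{(L,i)}\triangleq(4G)^{L-i}$ on $B_{(L,i)}$, and let $V=1$ outside the loops. Put $\beta=e^{-\theta\epsilon\tau^2/2}<1$. Take the $\delta_j$ so small that $\int V\,d\pi<\infty$, and that $\Delta\triangleq\sum_j\delta_jV_j$ satisfies $\Delta\le1$ and $\beta(1+\Delta)<1$. We bound
\[
\mathcal LV(\xi)\triangleq\E_\infty[e^{\theta s_1}V(\xi_1)\mid\xi_0=\xi]=e^{\psi_\theta(\xi)}\,\E[V(\xi_1)\mid\xi_0=\xi]
\]
in three cases, each time using~\eqref{eq:stray}.
\begin{itemize}
\item If $\xi\in B_{(L,i)}$ with $i<L$, then $\mathcal LV(\xi)\le G(V_{(L,i+1)}+1+\Delta)\le3GV_{(L,i+1)}=\frac34V(\xi)$.
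\item If $\widetilde\chi_{(L,L)}(\xi)>0$, then $u_1=0$ and $u_2\ge N_L$. By~\eqref{eq:NL}, $\mathcal LV(\xi)\le(4G)^{-L}\cdot3(4G)^{L-1}\le\frac34V(\xi)$.
\item Otherwise $f=0$, $u_1=0$ and $u_2\ge\tau$, so $\mathcal LV(\xi)\le\beta(1+\Delta)V(\xi)$.
\end{itemize}
Thus $\mathcal LV\le r_0V$ for some $r_0<1$. Since $V\ge1$, iteration gives $\E_\infty e^{\theta S_n^{\id}}\le r_0^n\int V\,d\pi$. Lemma~\ref{lem:moment} proves the first property.

\emph{Step 5: imitating the post-change increments.} Let $\varphi$ be bounded, with $I(\varphi)>0$. Write $\gamma_\xi=\cN(a(\xi),v(\xi))$ and $\gamma_\xi(\varphi)=\int\varphi\,d\gamma_\xi$. Then $I(\varphi)=\int\gamma_\xi(\varphi)\,\pi(d\xi)$. Define
\[
\gamma_*\triangleq\cN\big(-\tfrac12(\sigma^2+\tau^2),\ \kappa\sigma^2+\tau^2\big),\qquad c_0\triangleq-\log\PP(\|\zeta\|\le r/4),
\]
and
\[
c(\xi)\triangleq
\begin{cases}
\tau^2/2-\log\PP(\zeta\in\mathcal C), & \xi\in\mathcal C,\\
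c_0+\KL(\gamma_\xi\|\gamma_*), & \xi\notin\mathcal C .
\end{cases}
\]
We claim that
\begin{equation}
\theta(\varphi)\,\gamma_\xi(\varphi)\le c(\xi)\qquad\text{for every $\xi$ with }\gamma_\xi(\varphi)>0 .
\label{eq:imitate}
\end{equation}

Suppose first that $\xi\in\mathcal C$, so that $\gamma_\xi=\cN(\tau^2/2,\tau^2)$. Define $\tP$ from $\PP_\infty$ by conditioning $\xi_0$ and each $\zeta_n$ to lie in $\mathcal C$, and by shifting each $Z_n'$ by $\tau$. The chain then stays in $\mathcal C$, and the increments are i.i.d.\ with law $\gamma_\xi$. Moreover, $n^{-1}\log\Lambda_n\to c(\xi)$. Lemma~\ref{lem:tilt} gives~\eqref{eq:imitate}.

Now suppose that $\xi\notin\mathcal C$, and fix $L$. Condition on $\|\xi_0-t_{(L,1)}\|\le r/4$, and condition each $\zeta_n$ on $\|\zeta_n\|\le r/4$. The chain then runs around loop $L$ forever, staying within $r/4$ of the sites. On a step from a site $(L,i)$ with $i<L$, we have $u_1=\sigma/\sqrt\kappa$ and $u_2=\tau$, so the pre-change law of $s_n$ is $\gamma_*$. On each such step, multiply the density of $(Z_n,Z_n')$ by $(d\gamma_\xi/d\gamma_*)(s_n)$. Under the resulting law $\tP$, these increments are i.i.d.\ with law $\gamma_\xi$. The strong law gives
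\[
\lim_n\frac{\log\Lambda_n}{n}=c_0+\frac{L-1}{L}\KL(\gamma_\xi\|\gamma_*)\le c(\xi),
\qquad
\liminf_n\frac{S_n^\varphi}{n}\ge\frac{L-1}{L}\gamma_\xi(\varphi)-\frac{\sup|\varphi|}{L}.
\]
Apply Lemma~\ref{lem:tilt} and let $L\to\infty$. This proves~\eqref{eq:imitate}.

\emph{Step 6: the total cost.} Since $I(\varphi)>0$, inequality~\eqref{eq:imitate} applies to some $\xi$, so $\theta(\varphi)$ is finite. Since $c\ge0$, the inequality then holds for all $\xi$. Integrating it gives $R(\varphi)\le\int c\,d\pi$, and the right side does not depend on $\varphi$.

On $\mathcal C$ we have $c\le\tau^2/2-\log(1-2\eta)\le\tau^2/2+4\eta$. The set $\{\omega(\xi^{(1)})>0\}$ has $\pi$-measure at most $\eta$. On it, $\gamma_\xi=\cN(u_2^2/2,u_2^2)$ with $\tau\le u_2\le\sigma$, and the formula for the divergence between Gaussians gives
\[
c(\xi)\le c_0+\frac{(\sigma^2+\tau^2/2)^2}{2\kappa\sigma^2}+\frac12\log\frac{\kappa\sigma^2+\tau^2}{\tau^2}=\frac{\sigma^2}{2\kappa}+O(\log\sigma).
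\]
On each loop $c$ is bounded independently of the $\delta_j$, because $v\ge\tau^2$. We may therefore assume that the loops contribute at most $\eta$. Altogether,
\[
R(\varphi)\le\frac{\epsilon D_0}{2\kappa}+\frac{D_0}{\kappa}+O\Big(\frac{\log\sigma}{\sigma^2}\Big)\le(1+\epsilon)\frac{D_0}{\kappa}
\]
for large $\sigma$. The implied constants depend only on $\kappa,D_0,\lambda,\epsilon$. With~\eqref{eq:D}, this proves the second property.
\end{proof}

\begin{remark}
In this example $\limsup_{M\to\infty}\theta(\varphi_M)\le(1+\epsilon)/\kappa$, because $I(\varphi_M)\to I(\id)\ge D$. The exponent $1/\kappa$ in Theorem~\ref{thm:kappa} is therefore optimal. At a common threshold, a large truncation level shortens the mean time to false alarm from roughly $e^{b}$ to roughly $e^{b/\kappa}$.
\end{remark}

\begin{remark}
If the noise variance may depend on the state, a single pair has $\theta(\id)\ge1-\epsilon$ and $\theta(\varphi_M)\to0$. Under both kernels, let the conditional variance of $Y_n$ be $1/(1+(L-1)\chi_j)$ on each ball $B_j$ of loop $L$, and one elsewhere. On that loop, replace the amplitude $\sigma/\sqrt\kappa$ of $u_1$ by $1/\sqrt L$, and replace $G$ by $e^{L/2}$. Steps 3 and 4 are unchanged. In Step 5, the law $\gamma_*$ becomes $\cN(-(1+\tau^2)/2,L+\tau^2)$. Conditioning it on $[M,\infty)$ costs $\log2+o(1)$ per step as $L\to\infty$. Lemma~\ref{lem:tilt} then gives $\theta(\varphi_M)\le(c_0+\log2)/M$ for every $M$. For general kernels, the exponent in~\cite[Sec.~VI]{cbt} thus cannot be replaced by one that stays bounded away from zero as $M\to\infty$.
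\end{remark}

\section{The Worst-Case Price and a Remedy}
\label{sec:summary}

\subsection{The Worst-Case Price}

Let $\Pi^*(\kappa,l,\lambda)$ be the supremum of $\Pi(p,q)$ over $\cG(\kappa,l,\lambda)$.

\begin{corollary}[Worst-Case Price of Truncation]
Let $\kappa\ge1$. For all $l\ge2$ and $0<\lambda<1$,
\[
\Pi^*(\kappa,l,\lambda)=\kappa .
\]
For all $l\ge1$,
\[
\tfrac1{11}\min\{\kappa,\sqrt l\}\le\Pi^*(\kappa,l,1)\le\min\{\kappa,1+2\sqrt l\},
\]
and $\Pi^*(\kappa,l,1)\to\kappa$ as $l\to\infty$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:kappa} and~\ref{thm:memory}. The classes $\cG(\kappa,l,\lambda)$ increase with $l$, so the first equality follows from Theorem~\ref{thm:bounded}.

For $l\ge4$, apply Theorem~\ref{thm:linear} with $L=3$ and $K=\lfloor(l-1)/3\rfloor\ge l/6$. Then $\rho\le3(1+\sqrt6)/\min\{\kappa,\sqrt l\}$, and $3(1+\sqrt6)<11$. For $l\le3$, take an i.i.d.\ mean shift with $\Sigma=\Id$. Its price is one, by Theorem~\ref{thm:kappa} and~\eqref{eq:RD}. For the limit, take $L=K=\lfloor\sqrt{l-1}\rfloor$, so that $\rho\to1/\kappa$.
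\end{proof}

\subsection{Truncation from Above}

The loss comes from the lower cutoff $-M$. Let $\varphi_M^+(t)\triangleq\min\{t,M\}$. The following statement does not need Gaussian kernels.

\begin{proposition}[One-Sided Truncation]
\label{prop:onesided}
Suppose that $s_1$ is integrable under $\PP_1$, with positive mean. For all $M,b>0$,
\[
T_{\varphi_M^+}(b)\ge\max\{T_{\id}(b),\,T_{\varphi_M}(b)\}\quad\text{on every path},
\]
and $\liminf_{M\to\infty}R(\varphi_M^+)\ge R(\id)$.
\end{proposition}

\begin{proof}
The first claim follows from $\varphi_M^+\le\id$ and $\varphi_M^+\le\varphi_M$. It gives $\theta(\varphi_M^+)\ge\theta(\id)$. By monotone convergence, $I(\varphi_M^+)\uparrow I(\id)$.
\end{proof}

Every false alarm bound for the two-sided rule, including that of~\cite{cbt}, therefore holds for the one-sided rule. The one-sided rule also still prevents a single outlier from moving the statistic up by more than $M$.

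\section{Conclusion}
\label{sec:conclusion}

We have determined the cost of bounding the increments of the conditional score-based CUSUM. For Gaussian kernels that satisfy Doeblin's condition with $l\ge2$ and $\lambda<1$, the worst-case delay factor is exactly the condition number $\kappa$. For chains with memory $l$ it has order $\min\{\kappa,\sqrt l\}$, and we have not determined the constant in front of $\sqrt l$. The loss belongs to the truncated rule itself, so no sharper concentration inequality can remove it. Dropping the lower cutoff does.

These results concern the worst case and large thresholds. The linear examples have a large Kullback--Leibler rate. The four-dimensional examples allow any rate, but their loops are entered very rarely. How much truncation costs at moderate thresholds on real data is a separate question.

\end{document}
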